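\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\mathrm{CR}}
\allowdisplaybreaks

\begin{document}

\title{Rollback Scheduling and the Tight Cost--Delay Trade-off for Preemptible Job Streams on Spot Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of running a stream of jobs on spot and on-demand instances under an average delay constraint, when arrivals, job sizes and spot availability are arbitrary. Jobs use one instance at a time, reveal their sizes on arrival, and can be preempted and migrated for free. On-demand time costs $k$ times as much as spot time, and delay is measured in mean job sizes. An online policy with average delay $\Delta$ is compared with the best clairvoyant schedule of average delay $\delta$. For all $k>1$, $\delta>0$ and $\Delta\ge0$, we prove that the optimal competitive ratio is
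\[
1+\Theta\Big((k-1)\min\{\delta,1\}\min\Big\{1,\tfrac{\ln(\delta+1/\delta)}{\ln(2+\Delta)}\Big\}\Big).
\]
Extra delay can therefore replace foresight on every input, but the worst-case cost gap closes only logarithmically. The upper bound comes from a new rollback policy, which also bounds the delay of each job. The lower bound holds even if the jobs and the law of the spot process are known in advance.
\end{abstract}

\section{Introduction}

Spot instances let a cloud user trade delay for money. They cost a fraction of the on-demand price, but the provider decides when they appear and when they are withdrawn. A user with a delay budget must keep deciding which jobs get the spot instances, which jobs wait, and which jobs run at full price.

Prior works \cite{wu,ross} treat a single job with a deadline under unknown spot availability, and \cite{ross} reports a competitive ratio of $\sqrt k$ when the deadline is not too tight. Bhuyan, Bhatia, Kodialam and Lakshman \cite{source} posed the problem for a \textit{stream} of jobs: minimize the average cost subject to an average delay $\delta$. In their model jobs and spot instances arrive as renewal processes, and a job counts as finished once it is dispatched. We study their problem without these two assumptions. Jobs have arbitrary sizes and can lose their instance while running, and the number of spot instances changes arbitrarily. We ask how close an online policy can come to the clairvoyant cost, and how much delay it needs to do so.

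The difficulty is that a job can use only one instance at a time. Serving long jobs first spreads the backlog over many jobs, so that a sudden burst of spot capacity can be used. Serving short jobs first concentrates the backlog in few jobs, so that an outage can be waited out. The scheduler must choose before it knows which event comes next.

\textbf{\textit{Main Contributions:}} For freely preemptible jobs whose sizes are known on arrival, we determine the optimal competitive ratio, up to absolute constants in its excess over $1$. The result covers every price ratio $k$, every benchmark delay $\delta$ and every allowed delay $\Delta$ (Theorem~\ref{thm:main}). It has two regimes.

When $\Delta$ is at most polynomial in $\delta+1/\delta$, the policy that never lets a job wait is order-optimal in the worst case (Corollary~\ref{cor:nowait} and Theorem~\ref{thm:lower}). In particular, for $\Delta=\delta\ge1$ the optimal ratio is $\Theta(k)$, even with randomization. A $\sqrt k$ guarantee is thus impossible for streams.

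For larger $\Delta$ the ratio tends to $1$, uniformly over all inputs. For $\delta\ge1$ and small $\epsilon$, a delay of $\Delta=(2\delta)^{\Theta(1/\epsilon)}$ is necessary and sufficient for the ratio $1+(k-1)\epsilon$. The Rollback Scheduling Policy (Algorithm~\ref{alg}) attains this. It keeps a ledger that serves long jobs first and may later take their progress back and give it to short jobs. The ledger is as good as the offline optimum for nested due dates (Theorem~\ref{thm:ledger}), and a real schedule can follow it at small extra cost (Theorems~\ref{thm:lanes} and~\ref{thm:upper}).

The same arguments show that the optimal competitive ratio for total flow time plus $K$ times the on-demand work is $\Theta(K/\log K)$ (Corollary~\ref{cor:flow}).

\section{Model and Preliminaries}

\subsection{Analytical model}

An input consists of finitely many jobs and a spot process. Job $j$ has release time $r_j\ge0$ and size $p_j>0$. The number $m(t)$ of available spot instances is a nonnegative integer, with finitely many changes in any bounded interval. On-demand instances are unlimited. All instances have unit speed. Spot time costs $1$ and on-demand time costs $k>1$, and only the time used is paid for.

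A \textit{schedule} gives job $j$ a spot rate $x_j(t)\ge0$ and an on-demand rate $u_j(t)\ge0$, subject to
\[
x_j(t)+u_j(t)\le1,\qquad \sum_j x_j(t)\le m(t).
\]
The rates vanish before $r_j$ and after the time $f_j<\infty$ at which the job has received $p_j$ units of work. Fractional rates stand for time-sharing, which Remark~\ref{rem:sharing} removes. As in the analysis of \cite{ross}, switching instances is free. The delay of job $j$ is
\[
w_j=f_j-r_j-p_j=\int_{r_j}^{f_j}(1-x_j-u_j)\,dt .
\]
With the notation of Table~\ref{tab}, the cost is
\[
C=P+(k-1)U .
\]
The average delay is at most $\delta$ mean job sizes exactly when $D\le\delta P$. Let $C^*_\delta$ be the infimum of $C$ over all such schedules, chosen with full knowledge of the input.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|}
\hline
\textbf{Notation} & \textbf{Entity}\\
\hline
$m(t)$ & number of spot instances at time $t$\\
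$P$ & total work, $\sum_j p_j$\\
$U$ & on-demand work, $\sum_j\int u_j\,dt$\\
$D$ & total delay, $\sum_j w_j$\\
$F$ & total flow time, $P+D$\\
$\delta$ & average delay of the benchmark\\
$\Delta$ & average delay allowed to the policy\\
$T_b$ & length of a level-$b$ epoch\\
$a_j$ & ledger balance of job $j$\\
\hline
\end{tabular}
\caption{Notations}
\label{tab}
\end{table}

An \textit{online policy} chooses its rates at time $t$ from the jobs released so far, their sizes, the values of $m$ up to $t$, and its own randomness. It is \textit{$\Delta$-feasible} if $\E[D]\le\Delta P$ on every input. The optimal competitive ratio is
\[
\CR(k,\delta,\Delta)=\inf_{\Delta\text{-feasible policies}}\ \sup_{\text{inputs}}\ \frac{\E[C]}{C^*_\delta}.
\]
The choice $\Delta=\delta$ puts the same constraint on both sides. A larger $\Delta$ is a form of resource augmentation \cite{kp} in which the extra resource is delay.

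\subsection{Cost for a General System}

Define
\[
\psi(\delta,\Delta)=\min\{\delta,1\}\cdot\min\Big\{1,\frac{\ln(\delta+1/\delta)}{\ln(2+\Delta)}\Big\}.
\]

\begin{theorem}\label{thm:main}
In the model above, for all $k>1$, $\delta>0$ and $\Delta\ge0$,
\[
\frac{\psi(\delta,\Delta)}{192}\ \le\ \frac{\CR(k,\delta,\Delta)-1}{k-1}\ \le\ 77\,\psi(\delta,\Delta).
\]
The upper bound is attained by a policy that does not depend on $k$ and always has $w_j\le\Delta p_j$ for every job.
\end{theorem}

The bound does not involve the number of jobs, the range of their sizes or the number of spot instances. It also shows that protecting every job is no harder, up to constants, than protecting the average. Below we deduce it from the results of the next three sections.

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take any schedule with total delay at most $\delta P$ and on-demand work $U^*$. Since $C^*_\delta\ge P$, it suffices to achieve $\E[U]\le U^*+77\psi P$. Put $g=\ln(\delta+1/\delta)\ge\ln2$.

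If $\ln(2+\Delta)\le5g$, then $\min\{\delta,1\}\le5\psi$ and Corollary~\ref{cor:nowait} applies. Otherwise $\Delta>30$. Then $R=\lfloor\sqrt{\Delta/7}\rfloor\ge2$ satisfies $7R^2\le\Delta$ and
\[
2+\Delta\le2+7(R+1)^2\le R^7 .
\]
We have $5+\ln(1+\delta)\le11g$ for $\delta\ge1$, and $6+2\ln(1/\delta)\le11g$ for $\delta<1$. Theorem~\ref{thm:upper} therefore gives
\[
\E[U]-U^*\le\min\{\delta,1\}\frac{77g}{\ln(2+\Delta)}P=77\psi P. \qedhere
\]
\end{proof}

\section{Scheduling under low allowed delay $\Delta$}

Call a job \textit{rigid} if it runs at rate $1$ from its release and has first claim on the spot instances. For a set $S$ of rigid jobs, let $n_S(t)$ be the number of $j\in S$ with $r_j\le t<r_j+p_j$. These jobs use $U_S=\int(n_S-m)^+dt$ on-demand work, and they leave $m'=(m-n_S)^+$ spot instances for the others.

\begin{theorem}\label{thm:rigid}
Consider any schedule, with on-demand work $U^*$ and delays $w_j^*$, and any set $S$ of jobs. The jobs outside $S$ can be scheduled on the spot process $m'$, with unchanged finishing times and on-demand work $U'$, so that
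\[
U_S+U'\le U^*+\sum_{j\in S}w_j^* .
\]
\end{theorem}

Making a job rigid thus costs at most the delay that it had.

\begin{proof}
Let $z_j=x_j+u_j$ be the total rates of the given schedule, and let $Z=\sum_{j\notin S}z_j$. Keep these total rates outside $S$ and use as much of $m'$ as possible, so that $U'=\int(Z-m')^+dt$. At every time $t$,
\begin{align*}
(n_S-m)^+&+(Z-m')^+=(n_S+Z-m)^+\\
&\le\Big(\sum_jz_j-m\Big)^++\sum_{\substack{j\in S\\ r_j\le t<r_j+p_j}}(1-z_j).
\end{align*}
The first term is at most $\sum_ju_j$. In the second, job $j$ contributes at most $w^*_j$ after integration.
\end{proof}

\begin{corollary}\label{cor:nowait}
The policy that makes every job rigid has zero delay. It satisfies $U\le U^*+\min\{\delta,1\}P$ against every schedule with total delay at most $\delta P$.
\end{corollary}

\begin{proof}
Let $S$ contain all jobs, and note that $U\le P$.
\end{proof}

By Theorem~\ref{thm:lower}, this policy is order-optimal when $2+\Delta$ is at most a fixed power of $\delta+1/\delta$. That includes $\Delta=\delta$, since $2+\delta\le(\delta+1/\delta)^2$.

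\section{Scheduling under high allowed delay $\Delta$}

We build the policy in three steps. We first define a fictitious scheduler that can undo its own work. We then make a real schedule follow it, and finally choose its due dates at random.

\subsection{An optimal ledger}

Fix an integer $R\ge2$ and lengths $T_b>0$, $b\in\mathbb Z$, with $T_b=RT_{b-1}$. For each $b$, cut the time axis into intervals $[s,s+T_b)$, called \textit{level-$b$ epochs}, so that each is a union of $R$ epochs of level $b-1$.

Job $j$ has the level $b_j$ for which $T_{b_j-1}<p_j\le T_{b_j}$. Its epoch is the level-$b_j$ epoch containing $r_j$, and its \textit{due date} $d_j$ is the right end of that epoch. An epoch is \textit{active} if it is the epoch of some job. Each active epoch is \textit{closed} at its right end, and a job is \textit{open} from its release until its epoch is closed. Simultaneous events are handled in a fixed order: first closings, by increasing level, and then releases.

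The \textit{course} of a level-$b$ epoch $I=[s,t)$ begins after the closings at $s$ and before the releases at $s$. It ends after the closings of level at most $b$ at $t$. Every epoch closed during this course is contained in $I$.

The ledger keeps a balance $a_j\ge0$ for each open job, starting at $p_j$. Let $\bar a_j^I$ be the balance at the beginning of the course of $I$, or $p_j$ if $j$ is released in $I$. There are two rules.

\textit{Running.} The spot instances go to the largest positive balances, and ties share equally. Thus $q$ equal positive balances that have exactly $i$ larger balances above them each decrease at rate $\min\{1,(m-i)^+/q\}$. We denote this rate by $\hat x_j(t)$. It is zero when $j$ is not open or has zero balance.

\textit{Closing.} When $I$ is closed, its jobs leave the ledger. Let $Y$ be their total balance. The other open jobs are the \textit{survivors}, and they all have higher levels than $I$. Their balances are raised from $a_j^-$ to
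\begin{equation}\label{eq:fill}
a_j'=\min\big\{\bar a_j^I,\ \max\{a_j^-,\theta\}\big\}.
\end{equation}
If $Y<\sum_j(\bar a^I_j-a_j^-)$, where the sum is over survivors, a finite $\theta\ge0$ is chosen so that the raises add up to $Y$. Otherwise $\theta=\infty$, and the ledger \textit{buys} the part of $Y$ that the raises do not cover. Let $B$ be the total amount bought.

The closing rule rolls back progress that longer jobs made during $I$, and uses it to pay for the unfinished jobs of $I$. For every epoch $I$, active or not,
\begin{equation}\label{eq:cap}
a_j\le\bar a_j^I\quad\text{throughout the course of }I .
\end{equation}
Indeed, a balance rises only at the closing of an epoch $I'\subseteq I$. It then rises at most to $\bar a_j^{I'}$, a value it had earlier in the course of $I$. In particular, the raises in \eqref{eq:fill} are nonnegative and $a_j\le p_j$.

\begin{theorem}\label{thm:ledger}
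Let $y_j(t)\in[0,1]$ be any rates that vanish outside $[r_j,d_j)$ and satisfy $\sum_jy_j\le m$ and $\int y_j\,dt\le p_j$. Then
\[
B\le\sum_j\Big(p_j-\int y_j\,dt\Big).
\]
\end{theorem}

The ledger is online, yet it buys no more than a clairvoyant scheduler must leave undone at the due dates. The proof works for any assignment of levels to jobs.

\begin{proof}
For a nonnegative vector $a$ with $N$ entries, let $a_{[i]}$ be its $i$th largest entry and $S_i(a)$ the sum of its $i$ largest entries. For two such vectors put
\[
\Phi(a,o)=\max_{0\le i\le N}\big(S_i(a)-S_i(o)\big)\ge0 .
\]

A \textit{rival} on an active epoch $I$ keeps a nonnegative vector $o$, indexed by the open jobs, during the course of $I$. Its initial vector is arbitrary, and a newly released job enters with $p_j$. The entries decrease at rates in $[0,1]$ whose sum is at most $m(t)$. At each closing the rival pays the entries of the departing jobs and deletes them. We claim that every rival satisfies
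\begin{equation}\label{eq:claim}
B_I+\Phi(a',o')\le B_I^o+\Phi(a,o).
\end{equation}
Here $a,o$ are the vectors at the beginning of the course and $a',o'$ are those at its end. The amounts $B_I$ and $B^o_I$ are what the ledger buys and the rival pays during the course.

The claim implies the theorem. The maximal active epochs are disjoint and contain the epochs of all jobs, so no job is open at the beginning or end of their courses. Sum \eqref{eq:claim} over them, using the rival with rates $y_j$.

\textit{Step 1: Releases and running do not increase $\Phi$.} A release of size $p$ replaces $S_i$ by $\max\{S_i,S_{i-1}+p\}$ in both vectors, with undefined terms omitted. This cannot increase $\Phi$.

Between releases and closings, $\Phi$ is a maximum of finitely many Lipschitz functions of time. At almost every time its derivative equals that of $S_i(a)-S_i(o)$, where $i$ is the smallest maximizing index. If $i=0$, this is zero. Otherwise $a_{[i]}>o_{[i]}\ge0$, and if $i<N$ then also
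\[
a_{[i+1]}\le o_{[i+1]}\le o_{[i]}<a_{[i]} .
\]
The $i$ largest balances are thus positive and strictly above the rest. Hence $S_i(a)$ decreases at rate $\min\{i,m\}$, and $S_i(o)$ cannot decrease faster.

\textit{Step 2: Reduction to the last closing.} We prove \eqref{eq:claim} by induction over the finitely many active epochs, ordered by inclusion. Apply the claim to the maximal active epochs strictly inside $I$, and Step 1 to the rest of the course. For \textit{every} rival on $I$ this gives
\begin{equation}\label{eq:before}
B^-+\Phi(a^-,o^-)\le B^{o,-}+\Phi(a,o),
\end{equation}
where the minus sign marks the moment just before $I$ is closed.

Fix a rival and let $Y^o$ be its payment at this closing, so that $B_I^o=B^{o,-}+Y^o$. Put $\Gamma=B_I^o+\Phi(a,o)$, and let $N$ now be the number of survivors. We must show that
\begin{equation}\label{eq:goal}
B_I+S_i(a')\le S_i(o')+\Gamma,\qquad 0\le i\le N .
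\end{equation}
Let $i_1$ count the survivors with $a_j'>\theta$, and let $i_2$ count those with $a_j'\ge\theta$. By \eqref{eq:fill}, a survivor above $\theta$ has $a_j'=a_j^-$, and a survivor below $\theta$ has $a_j'=\bar a_j^I$.

\textit{Step 3: The case $i\ge i_2$.} Let $Z$ consist of $N-i$ survivors with the smallest values of $a'$. Then $a_j'=\bar a^I_j$ on $Z$. Call a job \textit{old} if it is open at the beginning of the course, and \textit{new} if it is released in $I$. All old jobs are survivors. Let $n_0$ be the number of old jobs outside $Z$.

We construct a second rival $\tilde o$. Old jobs in $Z$ start with their ledger balances. The other $n_0$ old jobs start with the $n_0$ largest entries of $o$, and these entries are run exactly as the first rival runs them. New jobs outside $Z$ are also run as by the first rival. Jobs in $Z$ are never run. These rates are feasible, and the two rivals make the same payments.

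Initially $\Phi(a,\tilde o)\le\Phi(a,o)$. To see this, take any $l$ old jobs, of which $l'\le n_0$ lie outside $Z$. The balances of those $l'$ jobs add up to at most $S_{l'}(o)+\Phi(a,o)$, and $S_{l'}(o)$ is a sum of $l'$ entries of $\tilde o$ outside $Z$. On $Z$ the vectors $a$ and $\tilde o$ agree. So the $l$ balances add up to at most $S_l(\tilde o)+\Phi(a,o)$.

Now apply \eqref{eq:before} to $\tilde o$, and bound $\Phi(a^-,\tilde o^-)$ from below by the difference of the total sums. The closing rule preserves the sum of all balances plus the amount bought. Therefore
\[
B_I+S_N(a')\le S_N(\tilde o')+\Gamma .
\]
On $Z$ we have $\tilde o_j'=\bar a_j^I=a_j'$. The other $i$ entries of $\tilde o'$ are copies of $i$ different coordinates of $o'$, so their sum is at most $S_i(o')$. Subtracting $\sum_{j\in Z}a_j'$ from both sides gives \eqref{eq:goal}.

\textit{Step 4: The case $i<i_2$.} Here $\theta$ is finite, so $B_I=B^-$. For $i\le i_1$ the $i$ largest entries of $a'$ were not raised, and
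\begin{align*}
S_i(a')\le S_i(a^-)&\le S_i(o^-)+\Phi(a^-,o^-)\\
&\le S_i(o')+Y^o+\Phi(a^-,o^-).
\end{align*}
Together with \eqref{eq:before}, this gives \eqref{eq:goal}. Finally, on $i_1\le i\le i_2$ the left side of \eqref{eq:goal} is affine in $i$ and the right side is concave. The inequality holds at both ends, so it holds in between.
\end{proof}

\subsection{Following the ledger with a real schedule}

Work that has been done cannot really be undone. Instead, a job whose balance was raised repays the amount from its future spot time. Two things could go wrong. Several survivors may repay the same short job at once, although it can use only one instance. A survivor may also receive no spot time for a long while. We handle the first with rate limits, and the second with a small on-demand supplement.

Each job $i$ has a \textit{lane} of capacity $\hat x_i(t)+1/R$. The lane remains available after the job has finished or left the ledger. Suppose the closing of a level-$b$ epoch raises the balance of $i$ by $\gamma>0$. Then a \textit{level-$b$ task} of size $\gamma$ and rate limit $\gamma/T_b$ is placed on lane $i$. The real schedule is as follows.
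\begin{enumerate}
\item Each lane goes through its unfinished tasks by increasing level, and by age within a level. It gives each task its rate limit or all the remaining capacity, whichever is smaller.
\item The tasks on lane $i$ use the spot rate $\hat x_i$ first, and on-demand instances for the rest. Any unused part of $\hat x_i$ is offered to job $i$ itself.
\item The amount bought at a level-$b$ closing is run on-demand, at a constant rate, over the next $T_b$ time units.
\item All work on the tasks and the purchase of a closing is offered to the jobs that left the ledger at that closing. A job that left with balance $a_j$ gets the share $a_j/Y$.
\end{enumerate}
Work offered to a finished job is not executed, but it still counts as progress on the task or purchase.

\begin{theorem}\label{thm:lanes}
These rules define a feasible online schedule with $f_j-r_j\le7R^2p_j$ for every job, and
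\[
U\le B+4\sum_jT_{b_j-1}.
\]
\end{theorem}

A job's overhead is set by the level \textit{below} its own, however often its balance is raised.

\begin{proof}
\textit{Feasibility.} The total spot rate is at most $\sum_i\hat x_i\le m$. Let job $j$ have level $b$ and leave the ledger with balance $a_j$. Before $d_j$ its rate is at most $\hat x_j\le1$. The tasks and the purchase of its closing have total size $Y$ and total rate at most $Y/T_b$. So after $d_j$ its rate is at most $a_j/T_b\le1$.

Let $\gamma_j$ be the sum of all raises of job $j$, so that $a_j=p_j-\int\hat x_j\,dt+\gamma_j$. The tasks on lane $j$ use at most $\gamma_j$ spot work. Hence job $j$ is offered at least $p_j-a_j$ work before $d_j$. It has been offered a further $a_j$ once the tasks and the purchase of its closing are complete.

\textit{Backlog.} Fix a lane $i$ and a level $b$, and call a task \textit{low} if its level is at most $b$. The total size $A[s,t]$ of the low tasks placed on the lane during $[s,t]$ satisfies
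\begin{equation}\label{eq:arr}
A[s,t]\le T_b+\int_s^t\hat x_i .
\end{equation}
Indeed, by \eqref{eq:cap}, the raises in any initial part of the course of a level-$b$ epoch add up to at most the integral of $\hat x_i$ over that part. Sum this over the level-$b$ epochs, starting from the last one that begins strictly before $s$. That epoch begins no earlier than $s-T_b$, which gives \eqref{eq:arr}.

Let $Q(t)$ be the unfinished size of the low tasks. Their rate limits add up to at least $Q(t)/T_b$, and the capacity of the lane is at most $2$. So the low tasks receive the whole capacity whenever $Q>2T_b$. Suppose $Q(t)>2T_b$, and let $s$ be the start of the current period in which this holds. Then $Q(s^-)\le2T_b$, and
\[
Q(t)\le2T_b+A[s,t]-\int_s^t\hat x_i\le3T_b .
\]
Thus $Q\le3T_b$ at all times.

\textit{Delay.} Suppose a level-$b$ task is placed at time $s$ and is unfinished at time $t$. It has run at its rate limit for at most $T_b$ time. During the rest of $[s,t]$ the whole capacity went to low tasks. The work done on low tasks is at most $Q(s^-)+A[s,t]$, so
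\[
\int_s^t\hat x_i+\frac{t-s}{R}-2T_b\ \le\ 4T_b+\int_s^t\hat x_i .
\]
Hence $t-s\le6RT_b$. A job of level $b$ therefore has $f_j-r_j\le T_b+6RT_b\le7R^2p_j$.

\textit{Cost.} The purchases use at most $B$ on-demand work. Before $d_i$, lane $i$ uses at most $(d_i-r_i)/R\le T_{b_i-1}$. All its tasks have level at most $b_i-1$, and none is placed after $d_i$. By the backlog bound, it uses at most $3T_{b_i-1}$ after $d_i$.
\end{proof}

\subsection{Choosing the epochs}

A job with size close to $T_{b_j}$ has a due date that may be too early for the benchmark. A job with size close to $T_{b_j-1}$ has a large overhead in Theorem~\ref{thm:lanes}. Random shifting, as in \cite{hm,arora}, makes both cases rare.

Draw $\phi$ uniformly from $[0,1)$ and set $T_b=R^{b+\phi}$. Independently, draw IID digits $\zeta_l$, $l\in\mathbb Z$, uniformly from $\{0,\dots,R-1\}$. Let the level-$b$ epochs have endpoints
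\[
\xi_b+T_b\mathbb Z,\qquad \xi_b=\sum_{l<b}\zeta_lT_l .
\]
These epochs are nested, because $\xi_{b+1}-\xi_b$ is a multiple of $T_b$. Given $\phi$, the shift $\xi_b$ is uniform on $[0,T_b]$. For every job, $v_j=\ln(T_{b_j}/p_j)$ is uniform on $[0,\ln R)$.

\begin{algorithm}[t]
\caption{Rollback Scheduling Policy}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Integer $R\ge2$, margin $G\ge1$
\STATE Draw the random epochs
\STATE When job $j$ is released, make it rigid if $v_j<\ln G$ or $v_j>\ln R-\ln G$; otherwise enter it in the ledger
\STATE Run the ledger on the $m'(t)$ spot instances that the rigid jobs leave free
\STATE Close each active epoch by \eqref{eq:fill}, and turn each raise into a task
\STATE Serve the jobs, tasks and purchases by rules 1--4
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} always has $f_j-r_j\le7R^2p_j$ for every job. Consider any input, and any schedule with on-demand work $U^*$ and total delay $D^*\le\delta P$. With $G=1$,
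\begin{equation}\label{eq:high}
\E[U]\le U^*+\frac{5+\ln(1+\delta)}{\ln R}\,P .
\end{equation}
With $\delta<1$ and $G=1/\delta$,
\begin{equation}\label{eq:low}
\E[U]\le U^*+\frac{\delta\,\big(6+2\ln(1/\delta)\big)}{\ln R}\,P .
\end{equation}
\end{theorem}

With $G=1$ no job is rigid and the policy does not use $\delta$. One policy then satisfies \eqref{eq:high} for all $\delta$ at once.

\begin{proof}
The delay bound follows from Theorem~\ref{thm:lanes}. Let the given schedule have finishing times $f_j^*$ and delays $w_j^*$, and put $\sigma_j=1+w_j^*/p_j$. Let $S$ be the set of rigid jobs.

Apply Theorem~\ref{thm:rigid}, and use the spot rates of the resulting schedule, cut off at the due dates, in Theorem~\ref{thm:ledger}. This gives
\[
B\le U'+\sum_{j\notin S}p_j\mathbf 1(f_j^*>d_j).
\]
By Theorem~\ref{thm:lanes}, including the rigid jobs,
\begin{equation}\label{eq:sum}
U\le U^*+\sum_{j\in S}w_j^*+\sum_{j\notin S}\Big(4T_{b_j-1}+p_j\mathbf 1(f_j^*>d_j)\Big).
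\end{equation}

We take expectations term by term. A job is rigid with probability at most $2\ln G/\ln R$. Since $T_{b_j-1}=p_je^{v_j}/R$,
\[
\E\big[T_{b_j-1}\mathbf 1(j\notin S)\big]\le\frac{p_j}{G\ln R}.
\]
Given $\phi$, the time $d_j-r_j$ is uniform on $(0,T_{b_j}]$. Also $f_j^*-r_j=\sigma_jp_j$. Therefore
\[
\Pr(f_j^*>d_j,\ j\notin S)\le\frac1{\ln R}\int_{\ln G}^\infty\min\{1,\sigma_je^{-v}\}\,dv .
\]

For $G=1$ the integral equals $1+\ln\sigma_j$. Jensen's inequality gives $\sum_jp_j\ln\sigma_j\le P\ln(1+D^*/P)$, and \eqref{eq:high} follows from \eqref{eq:sum}. For general $G$ the integral is at most $\sigma_j/G$, so
\[
\E[U]\le U^*+\frac1{\ln R}\Big(2D^*\ln G+\frac{5P+D^*}{G}\Big).
\]
Setting $G=1/\delta$ gives \eqref{eq:low}.
\end{proof}

\begin{remark}\label{rem:sharing}
Either randomization or time-sharing can be removed. Averaging the rates over the random epochs gives a deterministic online policy with the same guarantees, because the constraints are linear. Alternatively, for fixed epochs the rates are piecewise constant. On the $l$th piece, realize them with whole instances by the wrap-around rule \cite{mcn}, with period $\epsilon2^{-l}$ times the smallest size seen so far. A job loses at most one period per piece, hence at most $\epsilon p_j$ in all, and finishes that work on-demand.
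\end{remark}

\begin{remark}\label{rem:sizes}
The slow rate $1/\ln\Delta$ is caused by diverse job sizes. Suppose all sizes lie in a known range $[p,\rho p]$. Put all jobs on one level, with randomly shifted epochs of length $\Delta p$. Follow the running rule, and finish each job on-demand at full rate after its due date. Then $w_j\le\Delta p_j$. Since $\Pr(f_j^*>d_j)\le\sigma_jp_j/(\Delta p)$, Theorem~\ref{thm:ledger} gives $\E[U]\le U^*+\rho(1+\delta)P/\Delta$.
\end{remark}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
For every $\delta>0$ and $\Delta\ge0$ there are a set of jobs and two spot processes with the following properties. Under either process, $C^*_\delta=P$. If a fair coin selects the process, every online policy with $\E[D]\le\Delta P$ has
\[
\E[U]\ge\frac{\psi(\delta,\Delta)}{192}\,P .
\]
This holds even if the policy knows the jobs and both processes in advance.
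\end{theorem}

The input carries one unit of backlog through $L$ stages. One schedule splits it into $c$ times as many jobs at every stage, and another keeps it in a single job. Both have small delay, yet their final queue lengths differ by the factor $c^L$. The coin then decides which of the two was right.

\begin{proof}
\textit{The input.} If $\delta\ge3$, set $c=\lfloor\delta\rfloor-1$ and $\omega=1$. If $\delta<3$, set $c=1+\lceil2/\delta\rceil$ and $\omega=c-1$. In both cases $c\ge1+\omega\ge2$. Fix an integer $L\ge1$ and put $h=c^{-L}$.

A job of size $1$ is released at time $0$. Stages $1,\dots,L$ follow one another, starting at time $0$. With $N=c^{i-1}$, stage $i$ lasts $1/N$ and has $\omega N$ spot instances. At its start we release
\begin{itemize}
\item $cN$ jobs of size $1/(cN)$, if $\delta\ge3$;
\item $(c-1)N$ jobs of size $1/N$, if $\delta<3$.
\end{itemize}
Each stage brings work $\omega$ and spot capacity $\omega$, so $P=1+L\omega$. The stages end at a time $t_1\le L$. There are two endings, after which $m=0$.
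\begin{itemize}
\item \textit{Ending 1:} $c^L$ instances for time $h$, and then none for time $L/h$.
\item \textit{Ending 2:} no instance for time $L$, and then one instance for time $1$.
\end{itemize}

\textit{The benchmark in ending 1.} The schedule enters stage $i$ with $N$ unfinished jobs, each with remaining size $1/N$. If $\delta\ge3$, it finishes these jobs while the new ones wait, which adds $c$ to the total delay. If $\delta<3$, it runs all $cN$ jobs at rate $1-1/c$, which adds $1$. In both cases it leaves the stage with $cN$ jobs of remaining size $1/(cN)$. The burst at $t_1$ finishes all of them.

\textit{The benchmark in ending 2.} The jobs of each stage share its instances equally and finish at its end. This adds $c-1$ to the total delay per stage if $\delta\ge3$, and nothing if $\delta<3$. The first job waits $t_1+L\le2L$ and runs after the outage.

In both endings the total delay is at most $(c+1)L$ if $\delta\ge3$, and at most $2L$ if $\delta<3$. This is at most $\delta L\omega\le\delta P$. No on-demand work is used, so $C^*_\delta=P$.

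\textit{The online policy.} Fix its internal randomness. It acts identically before $t_1$ in both endings. Let $u$ be its on-demand work by then, and let $y_j\le1$ be the remaining sizes. The spot capacity so far is $P-1$, so
\[
u+\sum_jy_j\ge1 .
\]
Let $U_e$ and $F_e$ be its on-demand work and flow time in ending $e$.

In ending 1, a job gets at most $h$ spot work between $t_1$ and the end of the outage. So it either receives at least $(y_j-h)^+$ further on-demand work, or stays in the system for time at least $L/h$. As $y_j\le1$,
\[
u+\sum_j(y_j-h)^+\le U_1+\frac hLF_1 .
\]
In ending 2, an unfinished job either receives $y_j$ on-demand work during the outage, or stays for time at least $L$. Hence
\[
\sum_j\min\{y_j,h\}\le U_2+\frac hLF_2 .
\]
Add the two inequalities, and average over the coin and the policy's randomness:
\begin{equation}\label{eq:trade}
\E[U]+\frac hL\,\E[F]\ge\frac12 .
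\end{equation}

\textit{The parameters.} Choose $L=1+\lceil\ln(4+4\Delta)/\ln c\rceil$. Since $\E[F]\le(1+\Delta)P$ and $P\le cL$,
\[
\frac hL\,\E[F]\le(1+\Delta)c^{1-L}\le\frac14 .
\]
Thus $\E[U]\ge1/4\ge P/(8L\omega)$. Now $\omega\le3/\min\{\delta,1\}$. Also $\delta+1/\delta\le c+3\le c^3$ and $4+4\Delta\le(2+\Delta)^2$, so
\[
L\le2+\frac{6\ln(2+\Delta)}{\ln(\delta+1/\delta)}\le8\max\Big\{1,\frac{\ln(2+\Delta)}{\ln(\delta+1/\delta)}\Big\}.
\]
Therefore $8L\omega\le192/\psi(\delta,\Delta)$.
\end{proof}

\begin{remark}
The loss persists in steady state. Repeat the input in cycles long enough to contain either ending, with independent coins. Given the earlier coins, \eqref{eq:trade} holds for the jobs of each cycle. Summing gives the same bound on $\E[U]/P$ for any number of cycles, even if the policy shares its delay budget among them. Learning the law of the input therefore cannot remove the loss.
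\end{remark}

\begin{remark}
Job sizes must be used. Release jobs of sizes $1,1,2$ in random order at time $0$, with two spot instances on $[0,2]$ and none later. Then $C^*_\delta=P=4$ for $\delta\ge1/4$. A policy that does not see sizes gives the long job at most $2/3$ expected spot work before time $1$, so $\E[U]\ge1/3$. Its ratio is at least $1+(k-1)/12$ for every $\Delta$. This covers rules based only on queue lengths and size-independent wait times, such as those of \cite{source}, when they are applied to jobs of unequal size.
\end{remark}

The two bounds also settle the problem in which delay is priced rather than constrained.

\begin{corollary}\label{cor:flow}
In the same model, for $K\ge2$, the optimal competitive ratio for minimizing $F+KU$ is $\Theta(K/\log K)$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg} with $G=1$ and $R=\lceil K^{1/4}\rceil$. Consider any schedule with flow time $F^*$ and on-demand work $U^*$. Since $5+\ln\sigma\le5\sigma$ for $\sigma\ge1$, Theorem~\ref{thm:upper} gives
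\[
\E[F+KU]\le7R^2F^*+KU^*+\frac{5K}{\ln R}F^* .
\]
This is $O(K/\log K)\cdot(F^*+KU^*)$. For the lower bound, use the input of Theorem~\ref{thm:lower} with $\delta=3$, so that $c=2$, and take $L=\lceil\log_2K\rceil$. Then $h/L\le1/K$, and \eqref{eq:trade} gives $\E[F+KU]\ge K/2$. The benchmark has $U^*=0$ and $F^*\le4(L+1)$ in both endings.
\end{proof}

\section{Related Work}

The average-delay problem for spot instances is due to \cite{source}, which analyzes queue-length caps and wait-time distributions under renewal arrivals. Deadline-constrained scheduling of one job is studied in \cite{wu,ross}, and across regions in \cite{skynomad}. The value of foresight in a Markovian queue with diversions is studied in \cite{ssx}. Flow time with rejection penalties on one machine is treated in \cite{bbcd}.

The running rule of the ledger is the classical level algorithm \cite{mc,hls}. Related rules have been used for makespan and lateness when the number of machines varies \cite{sanlaville,as}. Nayyar et al.\ \cite{nayyar} use majorization to show that rate-limited electric loads with a \textit{common} service window can be served online with the minimum purchase of extra energy. Theorem~\ref{thm:ledger} for a single epoch is essentially this known property. With different windows, no optimal online policy exists \cite{dm,subramanian}. To our knowledge, the rollback rule and its realization by lanes, which get around this obstacle, are new.

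The geometric stages of Theorem~\ref{thm:lower} are in the spirit of the flow-time lower bound of Leonardi and Raz \cite{lr}. On a fixed set of machines, that bound is overcome by slightly faster or more numerous machines \cite{cgkk}. Our policy has the same instances as the benchmark, their number varies arbitrarily, and only its delay constraint is relaxed.

\section{Final Thoughts}

For freely preemptible jobs of known size, enough extra delay brings the online cost arbitrarily close to the clairvoyant cost on every input, and Theorem~\ref{thm:main} gives the optimal rate. This is a worst-case result with unoptimized constants. The bounds of Theorem~\ref{thm:upper} improve on Corollary~\ref{cor:nowait} only when $\Delta$ exceeds $10^5$. For fixed $\delta$, the hard inputs use a size ratio and a spot pool of order $\Delta$. Remark~\ref{rem:sizes} gives a faster rate when the size ratio is bounded, and the optimal rate for a bounded pool remains open. So does the case in which every preemption has a cost.

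\end{document}
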